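# A Dimension Threshold for Additive Tree Approximations of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured Gaussian process (GP) models scale to large datasets because only a few random coefficients carry dependence across each cut of the domain. The same restriction limits their accuracy in multi-dimensional domains. Two remedies have been proposed: learning the tree, and adding several trees. This paper determines how much each can achieve. Consider a Matérn field of any smoothness at $n$ quasi-uniform sites in $d$ dimensions, with effective sample size $n_*$. For $\log n\lesssim m\lesssim n_*^{1-J/d}$, the best sum of $J<d$ independent trees with $m$ basis functions per root-to-leaf path has Kullback–Leibler error of exact order $n_*m^{-J/(d-J)}$. The lower bound rests on Gromov's waist inequality. It allows arbitrary partitions, arbitrary basis functions, non-Gaussian coefficients and Bayesian CART priors, so learning the trees does not improve the order. At $J=d$ the obstruction disappears, and $d$ fixed axis-aligned trees with polylogarithmic $m$ make the error vanish.

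## 1 Introduction

Gaussian processes are a standard description of unknown surfaces in spatial statistics and computer experiments, and recursive partitioning is one of the main ways to use them with large datasets. Examples include treed GPs (Gramacy and Lee 2008), the multi-resolution approximation (MRA; Katzfuss 2017) and hierarchical low-rank covariances (Ambikasaran et al. 2016; Chen and Stein 2023). In each of these models, the two sides of a cut are independent given a small number of variables. This makes computation fast, and it is also the source of the approximation error.

Several authors have used more than one tree to reduce this error. Tzeng et al. (2005) average predictors over shifted trees. Ma and Ma (2026) introduce the residual tree GP (ResTGP), in which the tree of an MRA is random and is integrated out. They prove posterior consistency, report likelihood errors that grow with the input dimension, and suggest additive ensembles of trees as an extension. Such ensembles are familiar from Bayesian additive regression trees (Chipman et al. 2010). It is therefore natural to ask whether learning or adding trees can overcome the effect of dimension, and how many trees this takes.

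Existing approximation theory concerns other structures. Stein (2014) and Burt et al. (2020) study low-rank approximations. Schäfer et al. (2021) obtain accurate sparse Cholesky factors for Green's functions of elliptic operators of integer order. Khan et al. (2024) bound the entrywise numerical rank between two boxes in terms of the dimension of their common face. To our knowledge, neither the attainable error of a sum of trees nor the number of trees required has been determined.

This paper shows that each tree removes exactly one dimension from the problem. With $J<d$ trees and $m$ basis functions per path, the smallest Kullback–Leibler (KL) error per effective observation has order
$$m^{-J/(d-J)},$$
with no logarithmic gap between the upper and lower bounds. Fixed trees attain this order, and learned trees cannot improve it. With $d$ trees, a polylogarithmic $m$ makes the total error tend to zero. The results hold for every Matérn smoothness, with or without a nugget, and also for deformed fields and inputs on a $d$-dimensional surface.

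The reason is geometric. A summand that is independent on the two sides of a cut jumps there unless it is close to zero. To imitate a continuous field, each tree must therefore nearly vanish along its own cut, apart from the $m$ basis functions that cross it. Where cuts of all $J$ trees meet, only $Jm$ coefficients remain to generate the field. In general position, $J$ hypersurfaces meet in dimension $d-J$. The waist inequality of Gromov (2003) shows that no choice of partitions avoids a set of this size.

The proofs borrow three further tools: the finite-range decomposition of Bauerschmidt (2013), the shifted grids of Chan (1998), and local polynomial reproduction (Wendland 2004). Topological obstructions are also known for colorings of grids (Karasev 2013; Berger et al. 2018) and for covering a metric by trees (Bikeev et al. 2025; Chen et al. 2025). Two recent preprints, arXiv:2612.47602 and arXiv:2612.50895, find the threshold $d$ for Euclidean tree covers. Those works concern graphs and distances and give no bounds between probability laws.

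Section 2 defines the class of models, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 An Additive Tree Modeling Framework

Let $x_1,\dots,x_n$, $n\ge2$, be distinct sites in $\mathscr D=[0,1]^d$. The data are $y_i=f(x_i)+\epsilon_i$, where $f$ is a centered GP with covariance $K$ and the $\epsilon_i$ are independent $N(0,v)$ errors. We also write $K$ for the covariance matrix at the sites, and put
$$\Sigma=K+vI,\qquad P=N(0,\Sigma).$$

### 2.1 Overview of the model

**Definition 1 (Tree process).** A tree process is generated from a root that holds all the sites. The *history* of a node lists the decisions made at its ancestors and the branches taken. At each node $\mathcal A$, a pair $(\tau_{\mathcal A},f_{\mathcal A})$ is drawn independently from a law that depends only on the history.

- The decision $\tau_{\mathcal A}$ takes finitely many values and determines an ordered partition of the sites of $\mathcal A$ among its children. Every branch ends at a node with one site.
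- The vector $f_{\mathcal A}$ lies in a subspace $V_{\mathcal A}\subset\mathbb R^n$ determined by the history and $\tau_{\mathcal A}$. The elements of $V_{\mathcal A}$ vanish outside $\mathcal A$.

The process is $\sum_{\mathcal A}f_{\mathcal A}$. A *path* is a sequence of decisions and branches from the root to a terminal node. The process has *width* at most $m$ if $\sum\dim V_{\mathcal A}\le m$ along every path and at most $e^m$ different paths can occur.

**Definition 2 (Forest).** A forest is a sum of independent tree processes. Let $\mathfrak F(J,m)$ be the set of laws of sums of $J$ independent tree processes of width at most $m$. A *Gaussian forest* has fixed trees and centered Gaussian $f_{\mathcal A}$.

*Remark 1.* The laws in $\mathfrak F(J,m)$ are marginal laws, with the trees integrated out. Some bound on the number of paths is needed, since otherwise the root could imitate any law by choosing one direction from a very fine net. The bound concerns single paths, so the number of whole trees can be exponential in $n$.

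### 2.2 Relation to existing models

Consider a centered ResTGP with $r$ knots per node, maximum depth $D$, and $M$ candidate cuts per axis. Its leaves may be predictive-process leaves, or full leaves with at most $r$ sites. The predictive process at a node lies in the span of $r$ residual covariance functions determined by the history. Splitting each leaf into its sites accounts for the remaining independent errors. At most $n(dM+1)^D$ paths can occur, so the width is at most
$$r(D+1)+1+D\log(dM+1)+\log n. \tag{1}$$
This holds for every base covariance and every knot rule determined by the history. The MRA is the case of a fixed tree.

Conversely, every Gaussian tree on a fixed axis-aligned partition is a ResTGP for a suitable base covariance. Give each node one knot off the sites for each of its basis vectors, and let the base process at these knots equal the node's coefficients.

The lower bound also covers a second class. A centered Gaussian vector has *cut rank* at most $m$ if, in some ordering of the sites, the cross-covariance between every initial segment and its complement has rank at most $m$. Examples are positive semidefinite hierarchical off-diagonal low-rank matrices and state-space models along a space-filling curve.

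## 3 Theoretical results

### 3.1 Notation and preliminaries

Distances between sites are measured in the maximum norm, and $|\cdot|$ is the Euclidean norm. The symbol $\preceq$ denotes the positive semidefinite order. Let $\varrho$ be the smallest distance between two sites. For a field of smoothness $\nu$, define the resolution and the effective sample size by
$$h=\max\{n^{-1/d},\,(v/n)^{1/(2\nu+d)}\},\qquad n_*=h^{-d}.$$
Thus $n_*=n$ without a nugget, and $n_*\asymp n^{d/(2\nu+d)}$ for a fixed positive nugget. Constants $c,C>0$ may change from line to line. They depend only on $d$, the covariance function and the constant $\gamma$ below, and not on $n$, $m$ or $v$.

### 3.2 Assumptions

**Assumption 1.** $K(x,x')=\mathcal M_\nu(|\Phi(x)-\Phi(x')|)$, where $\mathcal M_\nu$ is a Matérn covariance with smoothness $\nu>0$ and $\Phi:\mathbb R^d\to\mathbb R^{d'}$ is infinitely differentiable and bi-Lipschitz. The nugget satisfies $0\le v\le n$.

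**Assumption 2.** For some $\gamma\ge1$, $\varrho\ge\gamma^{-1}n^{-1/d}$ and every point of $\mathscr D$ is within $\gamma n^{-1/d}$ of a site.

*Remark 2.* A diagonal linear $\Phi$ gives the input-scaled Matérn covariance, and a nonlinear $\Phi$ gives a nonstationary deformation model. If $d'>d$, the inputs lie on a surface in $\mathbb R^{d'}$ and $d$ is their intrinsic dimension.

### 3.3 Likelihood approximation with fewer than $d$ trees

**Theorem 1 (Lower bound).** Under Assumptions 1–2, let $1\le J<d$ and $1\le m\le c\,n_*^{1-J/d}$. For every $Q\in\mathfrak F(J,m)$ there is a Borel set $\mathcal E\subset\mathbb R^n$ such that
$$P(\mathcal E^c)+Q(\mathcal E)\le\tfrac14\exp\{-c\,n_*m^{-J/(d-J)}\}. \tag{2}$$
Consequently, both $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(Q\|P)$ are at least $c\,n_*m^{-J/(d-J)}$. The same conclusions hold in each of the following cases:

(a) $Q$ is a mixture of at most $e^m$ members of $\mathfrak F(J,m)$;

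(b) $Q$ is the law of a sum of $J$ independent Gaussian vectors of cut rank at most $m$;

(c) $P$ is replaced by $N(0,\Sigma')$ with $\kappa^{-1}\Sigma\preceq\Sigma'\preceq\kappa\Sigma$, and $c$ is allowed to depend on $\kappa$.

**Theorem 2 (Upper bound).** Under Assumptions 1–2, let $1\le J<d$ and $m\ge C\log n$. There is a Gaussian forest on axis-aligned trees whose law $Q\in\mathfrak F(J,m)$ satisfies
$$\mathrm{KL}(P\|Q)\le C\,n_*m^{-J/(d-J)}.$$

**Corollary 1 (Exact order).** Under the same assumptions, for $C\log n\le m\le c\,n_*^{1-J/d}$,
$$\inf_{Q\in\mathfrak F(J,m)}\mathrm{KL}(P\|Q)\asymp n_*\,m^{-J/(d-J)}.$$

*Remark 3.* The divergence $\mathrm{KL}(P\|Q)$ is the expected error in the log-likelihood. It is also the expected cumulative excess log-score in sequential prediction. In three dimensions, the best error per effective observation has order $m^{-1/2}$ for one tree and $m^{-2}$ for two.

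*Remark 4.* For $J=1$, Theorem 1 applies to the marginal likelihood of the ResTGP, and case (a) allows a prior on a finite grid of covariance parameters. If $d\ge2$, the quantities $r$, $M$ and $v$ are fixed, and $D=O(\log n)$, then (1) gives an error of at least a constant times $n_*(\log n)^{-1/(d-1)}$ for large $n$. Neither the tree prior nor the knot rule can remove this loss.

### 3.4 Likelihood approximation with $d$ trees

The next result does not need a space-filling design.

**Theorem 3.** Under Assumption 1, let $1\le J\le d$ and $0<\eta\le1/2$. There is a Gaussian forest on $J$ axis-aligned trees whose law $Q=N(0,\tilde\Sigma)$ satisfies
$$(1-\eta)\Sigma\preceq\tilde\Sigma\preceq\Sigma,\qquad \mathrm{KL}(P\|Q)\le n\eta^2. \tag{3}$$
Its width is at most $C\log^2(2/\varrho)\log^{2d'}(1/\eta)$ if $J=d$, and at most $C\varrho^{-(d-J)}\log^{2d'}(1/\eta)$ if $J<d$.

Taking $\eta=1/n$ and comparing with Theorem 1 gives the threshold.

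**Corollary 2 (Number of trees).** Under Assumptions 1–2 with $v$ bounded, $d$ trees of width $C(\log n)^{2d'+2}$ achieve $\mathrm{KL}(P\|Q)\le1/n$. With $J<d$ trees, a bounded divergence requires $m\ge c\,n_*^{1-J/d}$ for all large $n$. When $v=0$, this requirement is sharp up to a power of $\log n$.

*Remark 5.* By (3), kriging any linear function of $y$ from any others with $\tilde\Sigma$ has mean squared error at most $(1-\eta)^{-1}$ times the optimum. The basis functions in Theorem 3 vanish smoothly at the cuts, so the partitions create no jumps.

*Remark 6.* Fewer than $d$ trees cannot even give a constant-factor approximation at small width. If a Gaussian forest has $\kappa^{-1}\Sigma\preceq\tilde\Sigma\preceq\kappa\Sigma$, case (c) with $\Sigma'=\tilde\Sigma$ forces $m>c\,n_*^{1-J/d}$, because (2) is impossible when the two laws coincide.

### 3.5 Averaging residual trees

The forests above divide the covariance among the trees, and each tree receives components that avoid its own cuts. A more obvious ensemble gives every tree the base covariance $K/J$. For any fixed $J$, this retains the single-tree exponent.

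**Theorem 4.** Under Assumptions 1–2, let $v=0$ and $d\ge2$. Let $Q$ be the law of a sum of any number $J$ of independent ResTGPs on fixed trees, each with base covariance $K/J$ and predictive-process or full leaves. Suppose that each path has at most $m\ge1$ knots, counting the sites of a full leaf as knots. If $\mathrm{KL}(P\|Q)\le1$, then
$$m\ge c\,J^{-d/(2\nu)}\,n^{1-1/d}.$$

## 4 Concluding Remarks

The results separate three ways of using several trees. Mixing over trees under a recursive prior leaves the optimal order of the likelihood error unchanged. Averaging a fixed number of residual trees still requires polynomial width in the noise-free case. Dividing the covariance among the trees removes one dimension per tree, and $d$ trees are necessary and sufficient for polylogarithmic width.

These statements concern what a forest can represent. A Gaussian forest has a covariance factor with at most $Jm$ nonzero entries per row, so simulation and multiplication by $\tilde\Sigma$ cost $O(Jnm)$. However, a sum of trees does not inherit the exact likelihood recursion of a single tree, and the convergence of backfitting or other iterative methods is not analyzed here.

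Three further limits should be noted. The constants depend on the dimension. The lower bound concerns the joint law and does not rule out good rates for the posterior mean. Finally, with a positive nugget and $J<d$, the exact order of the error for $m$ beyond $n_*^{1-J/d}$ remains open.

---

# Supplementary Material

Section S.1 collects properties of the Matérn model. Section S.2 proves Theorem 1, Section S.3 proves Theorems 2 and 3, and Section S.4 proves Theorem 4.

Throughout, $\alpha=\nu+d/2$ and $s>\nu+d'/2$ is a fixed integer. A function $g$ on $\mathscr D$ is identified with its vector of values at the sites, and $\langle a,g\rangle=\sum_k a_kg(x_k)$.

## S.1 Model properties

### S.1.1 A local expansion

For a cube $B$, let $B^*$ be the closed concentric cube with three times its side. Let $\mathcal B$ be the set of dyadic cubes of side at most one for which $B^*$ meets $\mathscr D$.

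**Proposition P1.** Under Assumption 1, there are numbers $\varepsilon_i=C\exp(-c\,i^{1/(2d')})$ and functions $\psi_{B,i}\in C^s(\mathscr D)$, indexed by $B\in\mathcal B$ and $i\ge1$, such that the following hold.

(i) If $B$ has side $\delta$, then $\psi_{B,i}$ vanishes outside $B^*$ and $|\partial^\beta\psi_{B,i}|\le\varepsilon_i\delta^{\nu-|\beta|}$ for all derivatives of order $|\beta|\le s$.

(ii) $K(x,x')=\sum_{B,i}\psi_{B,i}(x)\psi_{B,i}(x')$ on $\mathscr D\times\mathscr D$.

(iii) $\sum_B\psi_{B,i}\psi_{B,i}^\top\preceq\varepsilon_i^2K$ for every $i$.

(iv) Let $0<\rho\le1$. Suppose that $a_1,\dots,a_p\in\mathbb R^n$ each have entries summing to one, and that their supports have diameters at most $\rho$ and mutual distances at least $\rho$. Then $(a_k^\top Ka_l)_{k,l}\succeq c\rho^{2\nu}I_p$.

We call the functions $\psi_{B,i}$ *atoms*.

*Proof. Step 1: the stationary expansion.* First let $d'=d$ and $\Phi(x)=x/\ell$. The spectral density is a multiple of $\lambda(\omega)^{-2\alpha}$, where $\lambda(\omega)=(\ell^{-2}+|\omega|^2)^{1/2}$. Following Bauerschmidt (2013), take
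$$\varphi(u)=\int_{-1}^1\cos(u\tau)\,e^{-1/(1-\tau^2)}\,d\tau .$$
This is the Fourier transform of the standard bump function, and it satisfies $|\varphi(u)|\le Ce^{-c\sqrt{|u|}}$. By a change of variables, $\lambda^{-2\alpha}$ is a constant multiple of $\int_0^\infty t^{2\alpha-1}\varphi(t\lambda)^2dt$.

Let $u_t$ have Fourier transform $\varphi(t\lambda(\omega))$. By finite propagation speed for the Klein–Gordon equation, the inverse transform of $\cos(\tau\lambda(\omega))$ is supported in $\{|x|\le|\tau|\}$. Hence $u_t$ is supported in $\{|x|\le t\}$. With a white noise $\mathcal W$ we may write
$$f(x)=c\int_0^\infty\!\!\int_{\mathbb R^d}t^{\alpha-1/2}u_t(x-z)\,\mathcal W(dz,dt).$$

For $B$ of side $\delta\le1/2$ and center $x_B$, let $f_B$ be the part of this integral over $z\in B$ and $\delta/2<t\le\delta$. It is supported in $B^*$. The rescaled field $F_B(x)=\delta^{-\nu}f_B(x_B+\delta x)$ satisfies
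$$E|\hat F_B(\xi)|^2=C\delta^{-2\alpha}\int_{\delta/2}^{\delta}t^{2\alpha-1}\varphi\{t\lambda(\xi/\delta)\}^2dt\le Ce^{-c\sqrt{|\xi|}}. \tag{S.1}$$

The part with $t>1/2$ is stationary, with spectral density at most $Ce^{-c\sqrt{|\omega|}}$. Multiply it by a cutoff that equals one on $\mathscr D$ and is supported in $\mathscr D^*$, obtained by convolving an indicator with a product of standard bumps. Call the result $f_{\mathscr D}$. The Fourier transform of the cutoff has the same decay, so the final bound in (S.1) also holds for $B=\mathscr D$. Set $f_B=0$ for the other cubes of side one. The $f_B$ are independent and sum to $f$ on $\mathscr D$.

Regard $F_B$ as a Gaussian element of the Sobolev space $H^{s+d}$ on the torus $[-\pi,\pi]^d$. By (S.1), its Fourier sum with $(2k+1)^d$ terms has mean squared error at most $Ce^{-c\sqrt k}$ in that space. The $i$th eigenvalue of its covariance operator is therefore at most $C\exp(-c\,i^{1/(2d)})$. Eigenfunctions with positive eigenvalues vanish outside $[-3/2,3/2]^d$, because $F_B$ does. They are uniformly bounded in $C^s$ by Sobolev embedding. Rescaling the Karhunen–Loève expansion gives (i) and (ii).

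*Step 2: the quadratic forms.* Put $\hat a(\omega)=\sum_ka_ke^{-\mathrm i\omega\cdot x_k}$, so that $a^\top Ka\asymp\int|\hat a|^2(1+|\omega|^2)^{-\alpha}d\omega$. Let $g_1,g_2,\dots$ have boundedly overlapping supports of volume at most $C\delta^d$, with $|\partial^\beta g_l|\le C\delta^{-|\beta|}$ for $|\beta|\le s$. For $G=\sum_lb_lg_l$, Parseval's identity gives
$$\int|\hat G|^2(1+\delta^2|\omega|^2)^sd\omega\le C\delta^d|b|^2 .$$
Taking $b_l=\langle a,g_l\rangle$ and applying the Cauchy–Schwarz inequality to $\langle a,G\rangle$ yields
$$\delta^{2\nu}\sum_l\langle a,g_l\rangle^2\le C\int|\hat a|^2\,\delta^{2\alpha}(1+\delta^2|\omega|^2)^{-s}\,d\omega. \tag{S.2}$$

Since $s>\alpha$, the weights on the right sum to at most $C(1+|\omega|^2)^{-\alpha}$ over dyadic $\delta\le1$. Applying (S.2) to the functions $\psi_{B,i}/(\varepsilon_i\delta^\nu)$ and summing over $\delta$ proves (iii), after enlarging $\varepsilon_i$ by a constant.

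For (iv), it suffices that the diameters are at most $C\rho$ and the distances at least $c\rho$. Take $\delta=\rho$ and disjointly supported bumps $g_l$ that equal one on the support of $a_l$. If $a=\sum_lb_la_l$, then $\langle a,g_l\rangle=b_l$, and (S.2) gives $\rho^{2\nu}|b|^2\le Ca^\top Ka$.

*Step 3: general $\Phi$.* After a translation and a change of range, assume $\Phi(\mathscr D)\subset[0,1]^{d'}$. Apply Steps 1–2 in dimension $d'$ with sites $\Phi(x_k)$, and compose the atoms with $\Phi$. Part (iv) follows from the bi-Lipschitz property.

Let $B'$ be a cube of side $\delta'$ in $\mathbb R^{d'}$ whose triple meets $\Phi(\mathscr D)$. The preimage of that triple in $\mathscr D$ has diameter at most $C\delta'$. It therefore lies in $B^*$ for some $B\in\mathcal B$ of side comparable to $\delta'$, and we assign $B'$ to such a $B$. Each $B$ receives a bounded number of cubes. Pad with zero functions so that this number is the same for all $B$, and interleave their sequences of atoms. Then (ii) and (iii) are inherited, and the chain rule gives (i). ∎

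### S.1.2 Local averages and contrasts

Let $1/H$ be an integer, and partition $\mathscr D$ into cubes of side $H$, called *tiles*. A *window* is the union of $2^d$ tiles with a common vertex. A set of sites is *thick* in a window if it contains at least one sixth of the sites of some tile in that window.

Under Assumption 2, once $Hn^{1/d}$ exceeds a constant, every tile contains between $c\,nH^d$ and $C\,nH^d$ sites, and at least two.

**Proposition P2.** Under Assumption 2, there is $C_0\ge1$ such that the following holds when $H\ge C_0n^{-1/d}$. If $S$ is thick in a window $W$ and $x\in W$, there is a vector $a$ supported on $S\cap W$ such that $|a|^2\le C/(nH^d)$ and $\langle a,\pi\rangle=\pi(x)$ for every polynomial $\pi$ of degree less than $s$.

*Proof.* Let $\sup_W|\pi|=1$. By compactness of this set of polynomials, the volume of $\{|\pi|\le2\zeta\}\cap W^*$ is at most $\vartheta(\zeta)H^d$, where $\vartheta(\zeta)\to0$ as $\zeta\to0$, uniformly in $\pi$. Also, $|\nabla\pi|\le C/H$ on $W^*$.

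If $C_0$ is large in terms of $\zeta$, the sites of $W$ with $|\pi|\le\zeta$ are centers of disjoint cubes of side $\gamma^{-1}n^{-1/d}$ inside that sublevel set. There are thus at most $\gamma^d\vartheta(\zeta)nH^d$ such sites. Fix $\zeta$ so that this is less than one twelfth of the number of sites in any tile. Thickness and homogeneity then give
$$\sum_{x_k\in S\cap W}\pi(x_k)^2\ge c\,nH^d\sup_W|\pi|^2$$
for all $\pi$. The Riesz representer of $\pi\mapsto\pi(x)$ in this discrete inner product is the required vector. ∎

Whenever tiles appear below, $C_0h\le1$ and $H=1/\lfloor1/(C_0h)\rfloor$. Hence $C_0h\le H\le2C_0h$.

**Proposition P3.** Under Assumptions 1–2, let $e_1,\dots,e_p$ be vectors supported in disjoint windows. Suppose that they annihilate polynomials of degree less than $s$ and satisfy $|e_l|^2\le C/(nH^d)$. Then $(e_k^\top\Sigma e_l)_{k,l}\preceq CH^{2\nu}I_p$.

*Proof.* The nugget contributes at most $Cv/(nH^d)\le CH^{2\nu}$, because $v/n\le h^{2\alpha}$. By the Cauchy–Schwarz inequality, $\|e_l\|_1\le C$.

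Fix $i$ and a side $\delta$, and let $G$ be the matrix with entries $\langle e_l,\psi_{B,i}\rangle$. We bound $\|G\|_{\rm op}^2$ by the product of its largest absolute row sum and its largest absolute column sum.

If $\delta<H$, each $B^*$ meets a bounded number of windows and the cubes $B^*$ have bounded overlap. Hence $\|G\|_{\rm op}^2\le C\varepsilon_i^2\delta^{2\nu}$.

If $\delta\ge H$, Taylor's theorem bounds each entry by $C\varepsilon_i\delta^\nu(H/\delta)^s$. Each $B^*$ meets at most $C(\delta/H)^d$ windows, and each window meets a bounded number of the $B^*$. Hence $\|G\|_{\rm op}^2\le C\varepsilon_i^2H^{2\nu}(H/\delta)^{2s-2\alpha}$.

Summing over $i$ and $\delta$ and using Proposition P1(ii) completes the proof. ∎

## S.2 The lower bound

### S.2.1 The cuts of $J$ trees must meet

We use the Gaussian waist inequality (Gromov 2003; see Klartag 2017, Theorem 1.1). Let $\mathsf G_k$ be the standard Gaussian measure on $\mathbb R^k$, and let $\mathbb B^k$ be the closed Euclidean unit ball. For $1\le J\le d$ and every continuous $F:\mathbb R^d\to\mathbb R^J$, there is $t\in\mathbb R^J$ such that
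$$\mathsf G_d\{F^{-1}(t)+\rho\,\mathbb B^d\}\ge\mathsf G_J(\rho\,\mathbb B^J)\quad\text{for all }\rho>0. \tag{S.3}$$

**Proposition P4.** Let $L\ge2$, $1\le J\le d$ and $\mu:\{1,\dots,L\}^d\to\mathbb R^J$. There is $t\in\mathbb R^J$ for which at least $cL^{d-J}$ unit cells of the grid satisfy $\min\mu_j\le t_j\le\max\mu_j$ for every $j$. The extrema are taken over the vertices of the cell.

*Proof.* Extend $\mu$ multilinearly to $[1,L]^d$. Applying the normal distribution function to each coordinate and rescaling gives an $(L-1)$-Lipschitz map $T$ that carries $\mathsf G_d$ to the uniform law on this cube.

Apply (S.3) to $\mu\circ T$ with $\rho=1/(L-1)$. The points within distance one of $\mu^{-1}(t)$ then have volume at least $c(L-1)^{d-J}$. They are covered by the triples of the cells that meet $\mu^{-1}(t)$, so there are at least $cL^{d-J}$ such cells. In each of them, $t$ is a convex combination of the values at the vertices. ∎

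### S.2.2 A test against independent pieces

A partition of the sites *splits* a window if it has two disjoint subfamilies, each covering at least one third of the sites of some tile in that window.

**Proposition P5.** Under Assumptions 1–2 with $J\le d$, there are constants $C_1,c_1$ with the following property. Let $\mathcal P_1,\dots,\mathcal P_J$ be partitions of the sites, and let $V\subset\mathbb R^n$ be a subspace. Suppose that at least $q\ge C_1(1+\dim V)$ windows are split by all $J$ partitions. Let $Q$ be the law of
$$y=w+\sum_{j=1}^J\sum_{S\in\mathcal P_j}g_{j,S},$$
where the terms are independent, $w\in V$, and $g_{j,S}$ vanishes outside $S$. Then some Borel set $\mathcal E$ satisfies $P(\mathcal E^c)+Q(\mathcal E)\le e^{-c_1q}$.

*Proof. Step 1: reduction to two pieces per tree.* Give every piece of every partition an independent uniform sign. By symmetry, a prescribed sign receives at least half of any fixed set of sites with probability at least $1/2$. In a split window, both signs of a partition are therefore thick with probability at least $1/4$. We can thus fix signs for which at least $4^{-J}q$ windows have all $2J$ sign classes thick.

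Let $\Lambda\ge4$ be an integer to be chosen. Restrict the centers of these windows to one residue class modulo $\Lambda H$. This leaves $p\ge4^{-J}\Lambda^{-d}q$ windows with mutual distances at least $\Lambda H/2$. Since $q\le H^{-d}$, taking $C_1$ large in terms of $\Lambda$ ensures that $\Lambda H\le1$ and $\dim V\le p/2$.

Index the $2J$ sign classes by $l=(j,\pm)$, and let $g_l$ be the sum of the $g_{j,S}$ in class $l$. For each retained window $W$, apply Proposition P2 at its center. Let $a_W$ be the vector obtained from all its sites. Let $a_{W,l}$ be the vector obtained from the sites of partition $j$ whose sign is opposite to that of $l$.

Let $A$ have rows $H^{-\nu}a_W^\top$, and let $E_l$ have rows $H^{-\nu}(a_W-a_{W,l})^\top$. Since $g_l$ vanishes on the support of $a_{W,l}$, we have $Ag_l=E_lg_l$. Thus, under $Q$,
$$Ay=Aw+\sum_lE_lg_l. \tag{S.4}$$
Propositions P1(iv) and P3 give
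$$A\Sigma A^\top\succeq c_A\Lambda^{2\nu}I_p,\qquad E_l\Sigma E_l^\top\preceq C_EI_p, \tag{S.5}$$
with constants that do not depend on $\Lambda$.

*Step 2: the event under $Q$.* Put $\rho=(8C_Ep)^{1/2}$ and $\mathcal F=\{y:|E_ly|\le\rho\text{ for all }l\}$. Call $z\in\mathbb R^p$ *heavy* for $l$ if
$$\Pr(|E_lg_l-z|\le2\rho)>e^{-p}.$$
A set of heavy points with mutual distances above $4\rho$ has at most $e^p$ elements, because the corresponding balls are disjoint. The heavy points are therefore covered by at most $e^p$ balls of radius $4\rho$.

Condition on $y-g_l$, which is independent of $g_l$. The event $|E_ly|\le\rho$ confines $E_lg_l$ to a fixed ball of radius $\rho$. If this ball contains a point that is not heavy, its probability is at most $e^{-p}$. Hence
$$\Pr(y\in\mathcal F,\ E_lg_l\text{ is not heavy})\le e^{-p}.$$

By (S.4), there is a set $Z$ of at most $e^{2Jp}$ points such that, whenever every $E_lg_l$ is heavy, $y$ belongs to
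$$\mathcal G=\{y:\ Ay\in AV+Z+8J\rho\,\mathbb B^p\}.$$
For $\mathcal E=\mathcal F\setminus\mathcal G$ we obtain $Q(\mathcal E)\le2Je^{-p}$.

*Step 3: the event under $P$.* By (S.5),
$$P(\mathcal F^c)\le2J\Pr(\chi_p^2>8p)\le2Je^{-p}.$$
Project $Ay$ onto $(AV)^\perp$, whose dimension $p'$ lies in $[p/2,p]$. The projected density is at most $(2\pi c_A\Lambda^{2\nu})^{-p'/2}$, and a ball of radius $R$ has volume at most $(2\pi eR^2/p')^{p'/2}$. Therefore
$$P(\mathcal G)\le e^{2Jp}(C\Lambda^{-2\nu})^{p'/2}.$$
Choose $\Lambda$ with $C\Lambda^{-2\nu}\le e^{-4(2J+1)}$, so that $P(\mathcal G)\le e^{-p}$. The two errors sum to at most $(4J+1)e^{-p}$. This is at most $e^{-c_1q}$ for a suitable $c_1$ when $C_1$ is large. ∎

### S.2.3 Proof of Theorem 1

Let $L=\lceil(C_2m)^{1/(d-J)}\rceil$, with $C_2$ large. If the constant in the hypothesis $m\le c\,h^{-(d-J)}$ is small enough, then $H$ is defined and $LH\le1$. The domain contains $N=\lfloor1/(LH)\rfloor^d$ disjoint cubic blocks of $L^d$ tiles.

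Fix a realization of the trees. Each tree ranks the sites from left to right. For a tile $U$, let $\mu_j(U)$ be the lower median rank of its sites in tree $j$. Apply Proposition P4 in each block, noting that unit cells of the grid of tiles correspond to windows.

If $\mu_j(U)\le t_j\le\mu_j(U')$, at least one third of the sites of $U$ have rank at most $\lfloor t_j\rfloor$, and at least one third of those of $U'$ have larger rank. In tree $j$, select the path to the site of rank $\lfloor t_j\rfloor$. Doing this in every block selects $N$ paths per tree.

Call any list of $N$ paths per tree a *skeleton*. A skeleton that can occur determines two objects.

- It determines partitions $\mathcal P_j$. Their pieces are the endpoints of the selected paths and the site sets of the subtrees hanging off those paths.
- It determines the sum $V$ of the spaces $V_{\mathcal A}$ along the selected paths, with $\dim V\le JNm$.

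No piece of $\mathcal P_j$ straddles a selected cut. Every realization therefore contains a skeleton whose partitions all split at least $q=cNL^{d-J}$ common windows. Call such skeletons good. There are at most $e^{JNm}$ of them.

Fix a good skeleton, and condition only on the event that the forest contains its paths. This event involves only the decisions along those paths. The subtrees hanging off the paths remain independent of each other and of the sum $w\in V$ of the vectors on the paths. The conditional law thus has the form in Proposition P5. For large $C_2$ we have $q\ge C_1(1+JNm)$, so that proposition supplies an event for each good skeleton.

Let $\mathcal E$ be the intersection of these events. A union bound gives
$$P(\mathcal E^c)+Q(\mathcal E)\le e^{JNm}e^{-c_1q}\le\tfrac14e^{-c_1q/2}$$
for large $C_2$. Moreover,
$$q\ge cH^{-d}L^{-J}\ge c\,n_*m^{-J/(d-J)},$$
which proves (2). By data processing,
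$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2 .$$
This gives the first divergence bound, and the second follows in the same way from $\mathcal E^c$.

For (a), include the mixture component in the skeleton. This multiplies the count by at most $e^m$. For (c), note that $P$ enters the proof only through (S.5).

For (b), the orderings are fixed, so there is a single list of $N$ cuts per summand. Write a summand as $Y=(Y',Y'')$ at its first cut, and put $X=E[Y''\mid Y']$. The covariance of $X$ has rank at most $m$. The three vectors
$$E[Y\mid X],\qquad Y'-E[Y'\mid X],\qquad Y''-X$$
are independent. The first lies in a fixed space of dimension at most $m$, and the other two live on opposite sides of the cut.

The vector $Y''-X$ again has cut rank at most $m$. Indeed, an initial segment of it is independent of $Y'$ and is a linear function of an initial segment of $Y$. Repeating the decomposition from left to right gives the form in Proposition P5 with $\dim V\le JNm$. ∎

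## S.3 The upper bounds

### S.3.1 Dividing the atoms among the trees

For $j=1,\dots,J$ and dyadic $\Delta\le1$, let grid $j$ consist of the half-open cubes of side $\Delta$ shifted by $j/(2d+1)$ in every coordinate. For fixed $j$ these grids are nested. Intersecting their cells with $\mathscr D$ gives tree $j$, and each refinement can be made by $d$ rounds of binary axis-aligned cuts. We regard the root as a cell of side two that contains every $B^*$.

The odd number $2d+1$ does not divide $2^k(j-j')$ when $j\ne j'$. Parallel hyperplanes of two different grids of side $\Delta$ are therefore at least $\Delta/(2d+1)$ apart. This is the observation behind the shifted grids of Chan (1998).

A *family* consists of all atoms with a given side $\delta$ and index $i$. Given a dyadic number $\Delta$ with $\min(4\delta,2)\le\Delta\le2$, called its *reach*, place its atoms by the following rule.

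1. If a cell of side at most $\Delta$ in some tree contains $B^*$, place $\psi_{B,i}$ in a smallest such cell.
2. Otherwise, *break* the atom into its restrictions $b$ to the cells of side $\Delta$ in tree 1, of which at most $2^d$ are nonzero. Place each $2^{d/2}b$ in its cell.

Every placed vector receives an independent $N(0,1)$ coefficient.

**Proposition P6.** At most $C\delta^{-d}(\delta/\Delta)^J$ atoms of the family are broken, and none if $\Delta=2$. The number of vectors placed along any path is at most $C(\Delta/\delta)^{d-J}$ if $J<d$, and at most $C\log(\Delta/\delta)$ if $J=d$.

*Proof.* For dyadic $\Delta'\in[\delta,1]$, call $B$ *blocked* at $\Delta'$ if $B^*$ lies in no cell of side $\Delta'$ in any grid. We claim that any cube of side $2\Delta'$ meets $B^*$ for at most $C(\Delta'/\delta)^{d-J}$ blocked cubes $B$.

The claim is immediate if $\Delta'\le3(2d+1)\delta$. Otherwise, a blocked $B^*$ meets a hyperplane from each of the $J$ grids, and no two of these hyperplanes are parallel. This restricts $J$ different coordinates of $B$ to a bounded number of positions. Each remaining coordinate has at most $C\Delta'/\delta$ positions, which proves the claim.

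A broken atom is blocked at $\Delta$. Covering the domain by $C\Delta^{-d}$ cubes gives the first assertion. An atom placed intact in a cell of side $\Delta'$ is blocked at $\Delta'/2$. Each cell of side $\Delta'$ therefore receives at most $C(\Delta'/\delta)^{d-J}$ vectors, including pieces of broken atoms. Summing over dyadic $\Delta'\in(\delta,\Delta]$ gives the second assertion. ∎

Atoms with $3\delta<\varrho$ are nonzero at no more than one site. Their total covariance, together with the nugget, is diagonal. We place this diagonal matrix exactly at the terminal nodes of tree 1, which adds one to the width. Only the $O(\log(2/\varrho))$ sides with $3\delta\ge\varrho$ remain. Each fixed tree has $n$ paths, and $\log n\le d\log(2/\varrho)$.

### S.3.2 Proof of Theorem 2

Fix $L\ge1$. For each remaining side $\delta$, put
$$u=\delta/h,\qquad L_\delta=\max\{L_0,\ L(1+|\log u|)^{-2}\},$$
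where the constant $L_0$ satisfies $\sum_{4i^2>L_0}\varepsilon_i^2\le1/2$.

Discard the families with $4i^2>L_\delta$. Give every other family the largest dyadic reach not exceeding $\min(2,\delta L_\delta/i^2)$. By Proposition P6, the width is at most
$$C\log n+C\sum_{\delta,i}(L_\delta/i^2)^{d-J}\le C(L^{d-J}+\log n). \tag{S.6}$$
In every family, the number of discarded or broken atoms is at most
$$C\delta^{-d}(i^2/L_\delta)^J=C\,n_*u^{-d}(i^2/L_\delta)^J. \tag{S.7}$$

Let $R$ be the sum of $\psi\psi^\top$ over the discarded atoms. Proposition P1(iii) gives $R\preceq\Sigma/2$. For a broken atom, $\psi\psi^\top\preceq2^d\sum_bbb^\top$. The covariance of the forest therefore satisfies
$$\Sigma-R\preceq\tilde\Sigma\preceq\Sigma+2^d\sum_bbb^\top,$$
where the sum runs over all pieces of broken atoms. Use the left inequality in the trace term of the Gaussian divergence. Use the right inequality, together with Hadamard's inequality, in the determinant term. This gives
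$$2\,\mathrm{KL}(P\|Q)\le2\sum_{\psi\text{ discarded}}\psi^\top\Sigma^{-1}\psi+\sum_b\log(1+2^d\,b^\top\Sigma^{-1}b). \tag{S.8}$$

Proposition P1(iv), applied to single sites, gives
$$\Sigma\succeq(v+c\,n^{-2\nu/d})I\succeq c\,nh^{2\alpha}I .$$
The cube $B^*$ contains at most $Cn\delta^d$ sites. Hence $b^\top\Sigma^{-1}b\le C\varepsilon_i^2u^{2\alpha}$ whenever $b$ is an atom or a piece of one. For a whole atom, Proposition P1(iii) also gives $\psi^\top\Sigma^{-1}\psi\le\varepsilon_i^2$.

Let $\theta=d/(4\alpha)$. Since $\log(1+z)\le C\min(z,z^\theta)$, every term in (S.8) is at most
$$C\varepsilon_i^{2\theta}\min(u^{2\alpha},u^{d/2}).$$
Combining this bound with (S.7) yields
$$\mathrm{KL}(P\|Q)\le C\,n_*L^{-J}\sum_ii^{2J}\varepsilon_i^{2\theta}\sum_\delta(1+|\log u|)^{2J}\min(u^{2\nu},u^{-d/2})\le C\,n_*L^{-J}.$$
The last sum is bounded because $u$ runs through a geometric sequence. Finally, take $L^{d-J}=cm$, so that (S.6) is at most $m$. ∎

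### S.3.3 Proof of Theorem 3

Choose $I_0\le C\log^{2d'}(1/\eta)$ with $\sum_{i>I_0}\varepsilon_i^2\le\eta$. Among the remaining families, discard those with $i>I_0$ and give the others reach two. No atom is broken, so Proposition P1(iii) gives $(1-\eta)\Sigma\preceq\tilde\Sigma\preceq\Sigma$.

Every eigenvalue $\lambda$ of $\Sigma^{-1}\tilde\Sigma$ lies in $[1-\eta,1]$. It therefore contributes $(\lambda^{-1}-1+\log\lambda)/2\le\eta^2$ to the divergence. The width bounds follow by summing Proposition P6 over $i\le I_0$ and dyadic $\delta\in[\varrho/3,1]$. ∎

## S.4 Proof of Theorem 4

Write $Q=N(0,\tilde\Sigma)$. The assumption $\mathrm{KL}(P\|Q)\le1$ implies $\lambda^{-1}-1+\log\lambda\le2$ for every eigenvalue $\lambda$ of $\Sigma^{-1}\tilde\Sigma$. Hence $\tilde\Sigma\preceq e^3\Sigma$.

Let $\Lambda=\lceil C_3J^{1/(2\nu)}\rceil$, with $C_3$ large. If $2C_0h\Lambda>1$, the assertion follows from $m\ge1$. We may therefore assume that $\Lambda H\le1$.

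Apply Proposition P4 to the median ranks of the first tree alone, with $L=1/H$. This gives a path and at least $cH^{1-d}$ windows in which both sides of the corresponding cut are thick. Retain $p\ge cH^{1-d}\Lambda^{-d}$ of them with mutual distances at least $\Lambda H/2$. In each retained window $W$, choose a site $x_W$ other than the endpoint of the path.

Write the first summand as $w+g_-+g_+$, where $w$ comes from the nodes on the path and $g_\pm$ come from the subtrees on its two sides. Each $g_\pm$ has covariance at most $e^3\Sigma$ and vanishes on a set that is thick in $W$.

Subtract the vector of Proposition P2 for that set and the point $x_W$ from the unit vector at $x_W$. The resulting contrast, applied to $g_\pm$, equals $g_\pm(x_W)$. Since $v=0$, we have $nH^d\asymp1$, so Proposition P3 applies to this contrast. Therefore
$$\sum_W\operatorname{Var}\{g_-(x_W)+g_+(x_W)\}\le CpH^{2\nu}. \tag{S.9}$$

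A ResTGP with predictive-process or full leaves preserves marginal variances. Each term in (S.9) thus equals $1/J$ times the variance of $f(x_W)$ given the knots of those path nodes that contain $x_W$. This is at least $1/J$ times its variance given all the knots on the path.

By Proposition P1(iv), the covariance matrix of the $f(x_W)$ is at least $c(\Lambda H)^{2\nu}I_p$. Conditioning on at most $m$ knots subtracts a matrix of rank at most $m$. It follows that
$$c\,(p-m)(\Lambda H)^{2\nu}/J\le CpH^{2\nu}.$$
For large $C_3$ this forces $m\ge p/2\ge c\,J^{-d/(2\nu)}n^{1-1/d}$. ∎
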